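\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\av}{\langle a\rangle}
\newcommand{\amin}{a_{\min}}
\newcommand{\amax}{a_{\max}}
\newcommand{\Dmem}{D_{\mathrm{mem}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\onev}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}

\title{Contact-preserving containment of unobserved epidemics\\ over temporal activity-driven networks}
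\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what fraction of the contacts in a temporal network can be kept by a policy that must contain an epidemic and sees the contacts but never the infections. We work with the continuous-time adaptive SIS model on large activity-driven networks with bounded activity rates, in which nodes host gatherings. We prove upper bounds that hold for all such policies and for the exact stochastic process. When the activity rates are equal and transmission between hosts and guests is symmetric, the optimal fraction for policies without memory is $\min\{1,1/R_0\}$, where $R_0$ is the basic reproduction number. In the limit of rare, large gatherings with a small transmission probability, remembering past gatherings raises this optimum to $\min\{1,1/2+1/R_0\}$, and we find the optimum for every length of advance notice. In the same limit, for heterogeneous activity rates, we determine exactly how much notice is needed to contain the epidemic by cancelling a vanishing fraction of the contacts. In the opposite limit of frequent gatherings, we find the optimum to leading order and show that knowing the future does not change its leading term.
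\end{abstract}

\section{Introduction}

Containing an epidemic by social distancing costs contacts. In a well-mixed population with basic reproduction number $R_0>1$, the classical rule is that a fraction $1/R_0$ of the contacts can be kept. In a temporal network, however, contacts occur in a definite order, and this order shows who is likely to be infected even if nobody is tested. The activity-driven network of Perra et al.~\cite{Perra} is a natural model in which to ask what this information is worth. In it, each node is activated from time to time and then meets $m$ random nodes. We call such an event a gathering, with one host and $m$ guests.

Several containment methods have been developed for this model. Liu et al.~\cite{Liu} computed mean-field thresholds for three ways of removing nodes. Ogura, Preciado, and Masuda~\cite{OPM} introduced an adaptive susceptible-infected-susceptible (A-SIS) model in which infected nodes host less often and decline invitations. They bounded its decay rate from above and optimized the bound by geometric programming. Hota and Gupta~\cite{Hota} corrected the bound for node-dependent acceptance rates and added asymptomatic carriers. Further interventions have been compared in~\cite{Zino20,Man24}. These works evaluate or optimize within prescribed families of interventions. They leave open what can be achieved by a policy that uses the realized sequence of gatherings, and what no such policy can achieve.

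In this paper, we address both questions for the continuous-time A-SIS model with bounded activity rates and adaptation parameters common to all nodes. A policy may cancel any contacts. It sees all past gatherings and those planned for the next $\ell$ units of time, but no infection states. We call the largest fraction of contacts that can be kept on a large network, subject to containment, the \emph{containment capacity}. Let $\delta$ be the recovery rate, and let $R$ be the number of infections that a node of average activity causes as a host. For equal activity rates, in the limit of rare, large gatherings with a small transmission probability, we prove that the capacity is
\begin{equation}\label{eq:intro}
\min\Bigl\{1,\ \frac12+\frac{\delta\ell}{2W(R\delta\ell)}\Bigr\},
\end{equation}
where $W$ is the Lambert function. At $\ell=0$ this reads $\min\{1,1/2+1/(2R)\}$. Thus, in this limit, memory alone saves more than half of the contacts however large $R$ is. For heterogeneous rates, one half is replaced by $(1+G)/2$, where $G$ is the Gini coefficient of the rates, and the capacity tends to one if and only if $\ell\ge\delta^{-1}\log R$. We also find the capacity to leading order when gatherings are frequent. Finally, for equal rates and symmetric transmission, we determine it for all parameter values up to an absolute constant factor.

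The closest earlier result that we know is due to Mancastroppa et al.~\cite{Man19}. They derived a mean-field threshold for renewal activations with $m=1$ and found it highest for periodic activations. Schedules fixed in advance or drawn at random are studied in~\cite{Meidan,Moraes}, interventions based on risks inferred from contacts and health data are simulated in~\cite{Schneider}, and the complexity of deleting contacts from a fully known temporal graph is studied in~\cite{Enright}. Our upper bounds differ in that they cover all policies with a given amount of information. They rest on following the sum of the logarithms of the infection probabilities. Averaging logarithms in this way is a classical device for bounding spectral radii and walk counts from below~\cite{FK,AHL}. Our policies use the familiar fact that ordering the nodes of a directed graph leaves half of its edges without a cycle.

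The rest of the paper proceeds as follows. Section~\ref{sec:setting} describes the model and the policies. Section~\ref{sec:capacity} defines the capacity and bounds it from above. Section~\ref{sec:policies} constructs matching policies, and Section~\ref{sec:numerical} evaluates the resulting formulas.

\section{Problem setting}\label{sec:setting}

We first describe the epidemic model and then the policies that act on it.

\subsection{Activity-driven A-SIS model}

We use the model of~\cite{OPM} with Poisson activations, as in~\cite{Zino16}. The nodes are $1,\dots,n$. Node $j$ has an \emph{activity rate} $a_j\in[\amin,\amax]\subset(0,\infty)$, and $m\le n-1$ is a positive integer.

\begin{definition}\label{def:model}
Let $\delta>0$ and $\beta,\chi,\pi\in(0,1]$. We call these the \emph{recovery rate}, \emph{transmission probability}, \emph{adaptation factor}, and \emph{acceptance rate}, respectively.
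\begin{enumerate}
\item Each node $j$ is activated at the times $t\ge0$ of an independent Poisson process of rate $a_j$. At each activation it chooses a uniformly random set $S$ of $m$ other nodes. We call $(t,j,S)$ a \emph{gathering} with \emph{host} $j$, \emph{guests} $S$, and \emph{members} $\{j\}\cup S$. It proposes the $m$ \emph{contacts} $(j,i)$, $i\in S$.
\item A policy selects a set $S'\subseteq S$. The contacts with these guests are \emph{kept}, and the others are cancelled.
\item An infected host goes ahead with probability $\chi$ and then infects each susceptible guest in $S'$ independently with probability $\beta$. If the host is susceptible, each infected guest in $S'$ independently attends with probability $\pi$ and then infects the host with probability $\beta$.
\item Each infected node becomes susceptible at rate $\delta$.
\end{enumerate}
\end{definition}

The case $\chi=\pi=1$ is the ordinary SIS model. When $n\to\infty$, we keep the parameters fixed and assume that the empirical distribution of the activity rates converges. We write
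\[
\av=\lim_{n\to\infty}\frac1n\sum_i a_i,\qquad
G=\lim_{n\to\infty}\frac{\sum_{i,j}|a_i-a_j|}{\sum_{i,j}(a_i+a_j)},\qquad
\mu=m\av,
\]
and
\[
\beta_1=\beta\chi,\qquad \beta_2=\beta\pi,\qquad \beta_*=\sqrt{\beta_1\beta_2},\qquad \nu=(m+1)\amax .
\]
Gatherings containing a given node occur at rate at most $\nu$. Those containing a given pair of nodes occur at rate at most $\nu m/(n-1)$. We let $x_i(t)$ indicate that node $i$ is infected, and put $p_i(t)=\Pr(x_i(t)=1)$ and $\norm{p(t)}=\sum_ip_i(t)$.

We use the graphical construction of Harris~\cite{Harris}. Each node receives recovery marks at rate $\delta$, and the coins in Step~3 are tossed in advance for every gathering. A proposed contact $(j,i)$ then carries an arrow $j\to i$ with probability $\beta_1$ and an arrow $i\to j$ with probability $\beta_2$. As in rumor spreading, we call these arrows a \emph{push} and a \emph{pull}. An \emph{infection path} moves forward in time, avoids recovery marks, and follows arrows of kept contacts at strictly increasing times. A node is infected if and only if an infection path reaches it from an initially infected node.

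We also use the Mecke formula~\cite[Chapter~4]{LP}. It states that the expected sum of a nonnegative function over $k$-tuples of distinct points of a Poisson process equals the integral, against the $k$-fold intensity, of its expectation with those $k$ points added to the process.

\subsection{Containment policies}

\begin{definition}
A \emph{policy} selects the sets $S'$ as measurable functions of the gatherings and of an independent random seed. It has no access to the initial states, the recovery marks, or the arrows.
\begin{enumerate}
\item It has \emph{notice} $\ell\in[0,\infty]$ if its choice at time $t$ depends only on the seed and on the gatherings up to time $t+\ell$.
\item It is \emph{memoryless} if, given an initial random draw, the sets $S'$ are drawn independently from laws that depend only on the respective triples $(t,j,S)$.
\end{enumerate}
\end{definition}

A policy with notice $0$ may use the entire past. Removing a fixed set of nodes, thinning contacts, capping the size of gatherings, and periodic lockdowns are all memoryless.

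\section{Containment capacity}\label{sec:capacity}

We now define the largest fraction of contacts compatible with containment and bound it from above for each class of policies.

\subsection{Definition}

The \emph{retention} $d(T)$ of a policy is the expected number of contacts kept in $[0,T]$ divided by the expected number proposed, which is $mT\sum_ia_i$.

\begin{definition}
A sequence of policies, one for each $n$, \emph{contains the epidemic} if there are constants $C,\lambda>0$ such that, for all large $n$, an epidemic started from any one node at any time $s\ge0$ satisfies
\begin{equation}\label{eq:contain}
\norm{p(t)}\le Ce^{-\lambda(t-s)},\qquad t\ge s.
\end{equation}
The \emph{containment capacity} $D_\ell$ is the supremum of $\liminf_{n\to\infty}\liminf_{T\to\infty}d(T)$ over such sequences with notice $\ell$. The supremum over memoryless sequences is denoted by $\Dmem$.
\end{definition}

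Clearly $\Dmem\le D_0\le D_\ell\le D_\infty\le1$. By the graphical construction, an epidemic started from $k$ nodes obeys \eqref{eq:contain} with $kC$ in place of $C$. Hence even a fully infected network is cleared in expected time $O(\log n)$. Uniformity in $s$ and $n$ is needed because otherwise one long lockdown would end the epidemic at no cost in the long run.

\subsection{Upper bounds}

Define
\begin{equation}\label{eq:h}
h=\min_{y>0}\Bigl[\log\Bigl(1+\frac{\beta_1\beta_2m}{y}\Bigr)+m\log(1+y)\Bigr].
\end{equation}
For finite $\ell$, let $\gamma>0$ be the unique solution of
\begin{equation}\label{eq:gamma}
\gamma=\mu\log(1+\beta_1e^{-\gamma\ell}),
\end{equation}
and put $\varepsilon_0=0$ and $\varepsilon_\ell=2(\delta/\mu)^{1/3}$ for $\ell>0$.

\begin{theorem}\label{thm:upper}
For all values of the parameters and every finite $\ell\ge0$,
\begin{align}
\Dmem&\le\frac{\delta}{2\beta_*\mu},\label{eq:Ua}\\
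D_\infty&\le\frac{\delta}{\av h},\label{eq:Ub}\\
D_\ell&\le\frac{1+G}{2}+\frac{\delta}{2\gamma}+\varepsilon_\ell,\label{eq:Uc}\\
D_\ell&\le1-\frac{\av}{\amax}\Bigl(\frac12-\frac{\delta}{2\gamma}-\varepsilon_\ell\Bigr).\label{eq:Ud}
\end{align}
\end{theorem}

We derive the theorem from a stronger statement. It shows that a policy exceeding one of these bounds leaves the infection endemic, at a level that does not depend on the initial prevalence.

\begin{proposition}\label{prop:endemic}
Let $\bar d$ be the right-hand side of one of \eqref{eq:Ua}--\eqref{eq:Ud}. Let the nodes be infected independently with probability $p_0\in(0,1]$ at time $0$. For an integer $T\ge1$, let $\rho=(nT)^{-1}\int_0^T\norm{p(t)}\,dt$ be the mean prevalence. Every policy in the corresponding class satisfies
\begin{equation}\label{eq:endemic}
d(T)\le\bar d+Cr+o(1),\qquad r=\rho^{1/3}+\frac{1+\log(1/p_0)}{T}.
\end{equation}
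Here $C$ depends only on the parameters of the model and on $\ell$. The term $o(1)$ tends to zero as $n\to\infty$ with $T$ and $p_0$ fixed, uniformly over the policies.
\end{proposition}

The proof uses the near independence of the members of a gathering. Let $\cB_i(t)$ consist of $i$ and of all nodes $k$ joined to $i$ by a chain of gatherings at increasing times in $[0,t)$, in which the first gathering contains $k$, the last contains $i$, and consecutive ones share a member. This set does not depend on the policy. Put $\omega_{ij}(t)=\Pr(\cB_i(t)\cap\cB_j(t)\ne\emptyset)$. A gathering at time $t$ is \emph{clean} if the sets $\cB_i(t)$ of its members are pairwise disjoint. Let $\cG$ be the $\sigma$-field generated by all gatherings and the seed. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:indep}
In the setting of Proposition~\ref{prop:endemic}, the following statements hold for fixed $T$.
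\begin{enumerate}
\item We have $\sum_{i,j}\omega_{ij}(t)=O(n)$ uniformly in $t\le T$. The expected number of gatherings in $[0,T]$ that are not clean is $O(1)$.
\item Given $\cG$, the states of the members just before a clean gathering are independent.
\item For a memoryless policy with a given initial draw and $i\neq j$,
\[
\Pr(x_i(t)=x_j(t)=1)\le p_i(t)p_j(t)+\omega_{ij}(t).
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:endemic}]
Put $H=\delta T+\log(1/p_0)$. We write $X\lesssim X'$ for $X\le X'+Cr+o(1)$, with $C$ and $o(1)$ as in the statement. The expected number of proposed contacts is $n\mu T(1+o(1))$.

\emph{Step 1: memoryless policies.} Condition on the initial draw. For the set $\cM$ of members of a gathering at time $t\le T$, let
\[
\xi_\cM=\sum_{k\in\cM}p_k(t)+\frac{e^{\delta T}}{p_0}\sum_{k,l\in\cM,\ k\ne l}\omega_{kl}(t).
\]
Since $p_k(t)\ge p_0e^{-\delta T}$, Lemma~\ref{lem:indep}(3) shows that $k$ is the only infected member with probability at least $p_k(1-\xi_\cM)_+$. The gathering $(t,j,S)$ and its set $S'$ are independent of the state just before time $t$. Hence the gathering newly infects a guest $i\in S'$ with probability at least $\beta_1p_j(1-\xi_\cM)_+$, and the host with probability at least $\beta_2\sum_{i\in S'}p_i(1-\xi_\cM)_+$. Per unit of intensity, its contribution to $\frac{d}{dt}\sum_k\log p_k$ is therefore at least
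\[
(1-\xi_\cM)_+\sum_{i\in S'}\Bigl(\beta_1\frac{p_j}{p_i}+\beta_2\frac{p_i}{p_j}\Bigr)\ge2\beta_*\bigl(|S'|-m\xi_\cM\bigr).
\]
Recoveries contribute $-n\delta$. By Lemma~\ref{lem:indep}(1), the sum of $\xi_\cM$ against the intensity of gatherings is at most $\nu\norm{p(t)}+O(1)$. Integrating over $[0,T]$ and using $p_k(T)\le1$, we obtain
\[
E[\text{number of kept contacts}]\le\frac{nH}{2\beta_*}+m\nu nT\rho+O(1).
\]
This inequality is linear in $\rho$, so it survives averaging over the initial draw. Dividing by $n\mu T$ proves the claim for \eqref{eq:Ua}.

\emph{Step 2: a budget for arbitrary policies.} Let
\[
q_i(t)=\Pr(x_i(t)=1\mid\cG),\qquad Y_i(t)=\log q_i(t)+\delta t,
\]
and put $Y_i(t)=Y_i(0)$ for $t<0$. The value $q_i(t)$ is a function of the contacts kept up to time $t$. It decays at rate $\delta$ between gatherings and cannot decrease at a gathering. Thus $Y_i$ is nondecreasing and, because $q_i(T)\le1$,
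\begin{equation}\label{eq:budget}
Y_i(T)-Y_i(0)\le H.
\end{equation}

Let $\eta=\rho^{1/3}$. We may assume $\eta\le1/2$, since otherwise \eqref{eq:endemic} holds with $C=2$. Call a gathering \emph{good} if it is clean and $q_i(t-)\le\eta$ for all its members.

To count the other gatherings, fix an integer $0\le k\le T-2$. If $q_i$ exceeds $\eta$ in $[k,k+1)$, then $q_i\ge\eta e^{-2\delta}$ throughout $[k+1,k+2]$. The probabilities of these events, summed over $i$ and $k$, are therefore at most $e^{2\delta}nT\rho/\eta=e^{2\delta}nT\eta^2$. The number of gatherings containing $i$ in a unit interval has second moment at most $\nu+\nu^2$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:indep}(1), the expected number of gatherings in $[0,T]$ that are not good is at most
\[
e^\delta\sqrt{\nu+\nu^2}\,nT\eta+n\amax+O(1),
\]
where the second term covers $[T-1,T]$. These gatherings contribute at most $Cr+o(1)$ to $d(T)$.

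Put $\kappa=(1-\eta)^m$, and consider a good gathering. In what follows, the values of $q$ are taken just before it. By Lemma~\ref{lem:indep}(2), $q_i$ increases by $(1-q_i)\beta_1q_j$ for each $i\in S'$. The event that the host is susceptible and exactly one guest infects it shows that $q_j$ increases by at least $\kappa\beta_2\sum_{i\in S'}q_i$. Since $\log(1+\kappa x)\ge\kappa\log(1+x)$,
\begin{align}
Y_i(t)-Y_i(t-)&\ge\kappa\log(1+\beta_1q_j/q_i),\qquad i\in S',\label{eq:guest}\\
Y_j(t)-Y_j(t-)&\ge\kappa\log\Bigl(1+\beta_2\sum_{i\in S'}q_i/q_j\Bigr).\label{eq:host}
\end{align}
We also note that $H/(\kappa T)\lesssim\delta$.

\emph{Step 3: unlimited notice.} Suppose that $k=|S'|\ge1$, and let $y$ be the geometric mean of the numbers $\beta_1q_j/q_i$, $i\in S'$. By the convexity of $u\mapsto\log(1+e^u)$, the right-hand sides of \eqref{eq:guest} add up to at least $\kappa k\log(1+y)$. By the inequality of arithmetic and geometric means and the concavity of the logarithm, the right-hand side of \eqref{eq:host} is at least
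\[
\kappa\log\Bigl(1+\frac{\beta_1\beta_2k}{y}\Bigr)\ge\frac{\kappa k}{m}\log\Bigl(1+\frac{\beta_1\beta_2m}{y}\Bigr).
\]
Hence the gathering increases $\sum_iY_i$ by at least $\kappa kh/m$. By \eqref{eq:budget}, at most $nmH/(\kappa h)$ contacts are kept at good gatherings. This proves the claim for \eqref{eq:Ub}.

\emph{Step 4: finite notice.} Define
\[
g(u)=\log(1+\beta_1e^u),\qquad g_1=g'(-\gamma\ell),\qquad Z=2\gamma\Bigl(\frac1\mu+g_1\ell\Bigr).
\]
Equation~\eqref{eq:gamma} says that $g(-\gamma\ell)=\gamma/\mu$. Since $g'\le g$, we have $g_1/Z\le1/2$. Let $F(u)$ be the point of $[0,1]$ closest to $1/2-g_1u/Z$, so that $F(u)+F(-u)=1$. The tangent to the convex function $g$ at $-\gamma\ell$ gives
\[
\frac{g(u-\Delta)+g_1\Delta}{Z}\ge\frac12+\frac{g_1u}{Z}.
\]
For $\Delta\ge0$ the left-hand side is also nonnegative, so it is at least $F(-u)$. Therefore
\begin{equation}\label{eq:three}
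1\le F(u)+\frac{g(u-\Delta)}{Z}+\min\Bigl\{1,\frac{g_1\Delta}{Z}\Bigr\},\qquad u\in\mathbb R,\ \Delta\ge0.
\end{equation}

For a contact $(j,i)$ proposed at time $t$, we take
\[
u=u_{ji}(t)=Y_j((t-\ell)-)-Y_i((t-\ell)-),\qquad \Delta=Y_i(t-)-Y_i((t-\ell)-).
\]
We give the contact the weight $w_i$, where either $w_i=1$ for all $i$ or $w_i=a_i/\av$ for all $i$. In both cases $n^{-1}\sum_iw_i\to1$. Multiply \eqref{eq:three} by $w_i$, sum over the contacts kept at good gatherings, take expectations, and divide by $n\mu T$. Denote the three resulting terms on the right by $I_1$, $I_2$, and $I_3$.

To bound $I_1$, we extend the sum to all proposed contacts. Because the policy has notice $\ell$, the variable $u_{ji}(t)$ is determined by the seed and the gatherings strictly before time $t$. The Mecke formula and $u_{ji}=-u_{ij}$ give
\[
I_1\le\frac{1}{n\mu T}\int_0^T\sum_{j\ne i}\frac{ma_jw_i}{n-1}E[F(u_{ji}(t))]\,dt
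\le\frac{\sum_{i<j}\max\{a_jw_i,a_iw_j\}}{n(n-1)\av}.
\]
The last expression tends to $(1+G)/2$ for the first choice of weights and to $1/2$ for the second.

Since $Y_j$ is nondecreasing, $q_j(t-)/q_i(t-)\ge e^{u-\Delta}$. Inequalities \eqref{eq:guest} and \eqref{eq:budget} then give $I_2\lesssim\delta/(\mu Z)$.

If $\ell=0$, then $I_3=0$. Otherwise, cut $[0,T]$ into intervals of length $\tau=(\delta^2\mu)^{-1/3}$, the last one possibly shorter. Fix a node $i$ and one such interval $[s,s']$. Let $N$ be the number of contacts proposed in it with guest $i$, and let $\Delta'=Y_i(s')-Y_i((s-\ell)-)$. The third terms in \eqref{eq:three} for these contacts add up to at most
\[
N\min\{1,g_1\Delta'/Z\}\le\mu\tau g_1\Delta'/Z+(N-\mu\tau)_+ .
\]
The variable $N$ is Poisson with mean at most $\mu\tau+o(1)$, so $E[(N-\mu\tau)_+]\le\sqrt{\mu\tau}+o(1)$. Each time belongs to at most $\ell/\tau+2$ of the intervals $[s-\ell,s']$, so the values $\Delta'$ add up to at most $(\ell/\tau+2)H$. There are at most $T/\tau+1$ intervals. Hence
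\[
I_3\lesssim\frac{g_1(\ell+2\tau)\delta}{Z}+\frac1{\sqrt{\mu\tau}}\le\frac{g_1\ell\delta}{Z}+\varepsilon_\ell .
\]

By the definition of $Z$, we conclude that $I_2+I_3\lesssim\delta/(2\gamma)+\varepsilon_\ell$. The weights $w_i=1$ now prove the claim for \eqref{eq:Uc}. With $w_i=a_i/\av$, the proposed contacts have expected total weight $n\mu T(1+o(1))$, and no contact weighs more than $\amax/\av$. Thus
\[
1-\frac{\amax}{\av}\bigl(1-d(T)\bigr)\lesssim\frac12+\frac{\delta}{2\gamma}+\varepsilon_\ell,
\]
which is the claim for \eqref{eq:Ud}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take a sequence of policies that contains the epidemic. From time $kT$ on, each policy acts as a policy of the same class, with the earlier gatherings included in its seed. Apply Proposition~\ref{prop:endemic} to it with $p_0=1$. Containment gives $\rho=O(1/T)$, uniformly in $k$ and in large $n$. The retention over $[kT,(k+1)T]$ is therefore at most $\bar d+O(T^{-1/3})+o(1)$, uniformly in $k$. Average over $k$, let $n\to\infty$, and then let $T\to\infty$.
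\end{proof}

\section{Cost-optimal policies}\label{sec:policies}

We next construct policies that match Theorem~\ref{thm:upper}. They rest on two observations. First, isolating a host after its gathering neutralizes the pulls, and this is cheap when gatherings are rare. Second, the pushes have a direction, so that ordering the nodes removes their cycles.

\subsection{Isolation of hosts}

A \emph{schedule} is a deterministic, piecewise constant family of sets $\cE(t)$ of ordered pairs of distinct nodes. Given finite $L,\ell\ge0$, the associated \emph{isolation policy} keeps a contact $(j,i)$ at time $t$ if and only if $(j,i)\in\cE(t)$ and neither $i$ nor $j$ hosts another gathering in $[t-L,t+\ell]$. This policy has notice $\ell$. By the Mecke formula, it keeps each contact allowed by the schedule with probability at least
\begin{equation}\label{eq:loss}
e^{-2\amax(L+\ell)} .
\end{equation}

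Let $A(t)$ be the matrix of intensities of allowed pushes. That is, $A_{ji}(t)=\beta_1ma_j/(n-1)$ if $(j,i)\in\cE(t)$, and $A_{ji}(t)=0$ otherwise. Define
\begin{equation}\label{eq:P}
P(s,t)=\max_j\sum_{k\ge0}\int\bigl[A(t_1)\cdots A(t_k)\onev\bigr]_j\,dt_1\cdots dt_k,
\end{equation}
where $\onev$ is the vector of ones and the integral is over $s<t_1<\dots<t_k<t$ with consecutive times $t_l$ at least $\ell$ apart. The term $k=0$ equals $1$. Dropping the constraint across an intermediate time $u$ shows that $P(s,t)\le P(s,u)P(u,t)$.

\begin{lemma}\label{lem:isolation}
Let $b_2=\beta_2m\amax$. Suppose that $C_0,\lambda>0$ satisfy
\[
P(s,t)\le C_0e^{(\delta-2\lambda)(t-s)}\quad\text{for all }s\le t,\qquad 2b_2C_0e^{-\lambda L}\le\lambda .
\]
Then the isolation policy satisfies \eqref{eq:contain} with $C=C_0(1+2b_2C_0/\lambda)$.
\end{lemma}

\begin{proof}
A node that receives a push hosts no gathering during the next $\ell$ units of time. A node that receives a pull is a host, and so has no kept contact during the next $L$ units of time. On an infection path, therefore, two pushes in a row are at least $\ell$ apart, and any two pulls are at least $L$ apart.

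We count all paths along arrows of proposed contacts that obey these two constraints, use only allowed pushes, and avoid recovery marks. Their arrows belong to distinct gatherings. By the Mecke formula, their expected number is the integral of the product of the intensities of the arrows, multiplied by $e^{-\delta(t-s)}$.

Cut a path with $k$ pulls into stretches of pushes, of durations $u_0,\dots,u_k$. These durations add up to $t-s$, and $u_1,\dots,u_{k-1}\ge L$. From any starting node, a stretch of duration $u$ contributes at most $C_0e^{-2\lambda u}$. The pulls leaving any node have total intensity at most $b_2$. We extract the factor $e^{-\lambda(t-s)}$ and integrate over $u_0,\dots,u_{k-1}$ to obtain
\[
\norm{p(t)}\le C_0e^{-\lambda(t-s)}\Bigl[1+\sum_{k\ge1}\Bigl(\frac{b_2C_0}{\lambda}\Bigr)^ke^{-(k-1)\lambda L}\Bigr].
\]
The ratio of this geometric series is at most $1/2$, which proves the lemma.
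\end{proof}

Our first application holds for networks of any size.

\begin{theorem}\label{thm:anysize}
Let $\bar b=\max\{\beta_1,\beta_2\}m\amax$ and $M=2+8\bar b/\delta$. For every $n$ and every integer $K\ge2$, some policy with notice $0$ satisfies \eqref{eq:contain} with $\lambda=\delta/4$ and $C=M^{2K-1}$, and has retention
\[
d(T)\ge\frac{K-1}{2K}\,M^{-8K\amax/\delta}\qquad\text{for all }T>0.
\]
\end{theorem}

\begin{proof}
Assign the nodes independently and uniformly to $K$ ordered tiers. Allow a contact if the guest is in a strictly lower tier than the host, which has probability $(K-1)/(2K)$. For any assignment, $A^K=0$ and the row sums of $A$ are at most $\bar b\le M\delta/2$. Hence
\[
P(s,s+u)\le\sum_{k<K}\frac{(\bar bu)^k}{k!}\le M^{K-1}e^{\delta u/2}.
\]
Apply Lemma~\ref{lem:isolation} and \eqref{eq:loss} with $C_0=M^{K-1}$, $\lambda=\delta/4$, and $L=(4K/\delta)\log M$.
\end{proof}

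Thus nearly half of the contacts can be kept whenever $\amax\log M$ is small compared with $\delta$. The next corollary shows that memory replaces $\beta_*m$ by $\log(1+\beta_*m)$ in the capacity, and that foresight adds at most a constant factor.

\begin{corollary}\label{cor:all}
Suppose that $a_i=a$ for all $i$ and $\chi=\pi$. Put $R_0=2\beta_*ma/\delta$. Then
\[
\Dmem=\min\Bigl\{1,\frac1{R_0}\Bigr\},\qquad
\frac{U}{350}\le D_0\le D_\infty\le U,\quad\text{where}\quad U=\min\Bigl\{1,\frac{\delta}{a\log(1+\beta_*m)}\Bigr\}.
\]
\end{corollary}

\begin{proof}
Keep each contact independently with probability $d<\min\{1,1/R_0\}$. The arrows leaving a node then have total intensity $dR_0\delta$, so counting paths gives $\norm{p(t)}\le e^{-(1-dR_0)\delta(t-s)}$. Together with \eqref{eq:Ua}, this determines $\Dmem$.

Let $\sigma=\beta_*m$. In \eqref{eq:h}, the first term is at least $\log(1+\sigma)$ if $y\le\beta_*$, and the second term is if $y\ge\beta_*$. Thus \eqref{eq:Ub} gives $D_\infty\le U$.

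If $\sigma\le1$, then $\log(1+\sigma)\ge\sigma/2$ and $D_0\ge\Dmem\ge U/4$. If $\sigma>1$, discard gatherings independently so that the remaining ones form a network with activity rate
\[
a'=\min\Bigl\{a,\frac{\delta}{16\log(2+\sigma)}\Bigr\}\ge\frac{aU}{32}.
\]
Apply Theorem~\ref{thm:anysize} to this network with $K=2$. Since $M\le2+\sigma$, the overall retention is at least $a'/(4ea)\ge U/350$.
\end{proof}

\subsection{Rare gatherings}

We now determine the capacity in the following limit. The limit $n\to\infty$ is part of the definition of the capacity and is therefore taken first.

\begin{assumption}\label{assm:rare}
We consider a sequence of models in which $\delta$, $\chi$, $\pi$, the limiting distribution of $a_i/\av$, and the ratios $\amin/\av$ and $\amax/\av$ are fixed, while
\[
\av\to0,\qquad\beta\to0,\qquad\beta_1m\av/\delta\to R\in(0,\infty).
\]
\end{assumption}

For $b>0$, let $\Gamma(b)$ be the positive solution of $\Gamma e^{\Gamma\ell}=b$. Thus $\Gamma(b)=b$ if $\ell=0$, and $\Gamma(b)=W(b\ell)/\ell$ otherwise. The following is our main result.

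\begin{theorem}\label{thm:rare}
Fix $\ell\in[0,\infty)$ and put $\theta=\min\{1,\delta/\Gamma(R\delta)\}$. Under Assumption~\ref{assm:rare},
\begin{equation}\label{eq:sandwich}
\frac{1+G}{2}+\frac{(1-G)\theta}{2}\le\liminf D_\ell\le\limsup D_\ell\le\frac{1+G}{2}+\frac\theta2 .
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}
\item If the activity rates are equal, then $D_\ell\to(1+\theta)/2$, which is the value \eqref{eq:intro}.
\item We have $D_\ell\to1$ if and only if $\ell\ge\delta^{-1}\log R$.
\item If $R\ge1$, then every limit point of $D_0$ differs from $(1+G)/2+1/(2R)$ by at most $\av/(\amin R^2)$.
\end{enumerate}
\end{theorem}

The proof uses the following schedules. Sort the nodes by increasing activity rate, and cut them into $K$ consecutive tiers, each carrying a fraction $1/K+o(1)$ of the total activity. The constant schedule $\cE_K$ allows a contact if the tier of the guest is not higher than that of the host. In particular, $\cE_1$ allows all contacts.

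\begin{lemma}\label{lem:tiers}
As $n\to\infty$, the fraction of contacts allowed by $\cE_K$ tends to a limit $d_K$ satisfying
\begin{equation}\label{eq:dK}
d_K\ge\frac{1+G}{2}+\Bigl(\frac1{2K}-\frac{\av}{8\amin K^2}\Bigr)_+ .
\end{equation}
Under Assumption~\ref{assm:rare}, for every $b>R\delta/K$ there is a constant $C_1$ such that $\cE_K$ satisfies $P(s,t)\le C_1e^{\Gamma(b)(t-s)}$ for all but finitely many models of the sequence and, in each of them, for all large $n$.
\end{lemma}

\begin{proof}
Let $\Lambda(y)$ be the limiting fraction of nodes, counted from the least active, that carries a fraction $y$ of the total activity. This is the inverse of the Lorenz curve. It is concave, increases from $0$ to $1$ with slope at most $\av/\amin$, and satisfies $\int_0^1\Lambda=(1+G)/2$. Each tier proposes a fraction $1/K$ of the contacts, and guests are uniform, so
\[
d_K=\frac1K\sum_{k=1}^K\Lambda(k/K)\ge\int_0^1\Lambda .
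\]
The trapezoidal approximation of the integral equals $d_K-1/(2K)$. On an interval of length $1/K$, its error is at most the decrease of the slope divided by $8K^2$. Summing these errors proves \eqref{eq:dK}.

Choose $\zeta\in(0,1)$ such that $R\delta/(K(1-\zeta))<b$. Put $v_i=a_i\zeta^{-k}$ for a node $i$ in tier $k$. Summing over the tiers up to that of $j$, we obtain
\[
(Av)_j\le\frac{\beta_1\mu(1+o(1))}{K(1-\zeta)}\,v_j\le bv_j
\]
for the models and sizes in question. Hence $A^k\onev\le(\amax/\amin)\zeta^{1-K}b^k\onev$. The region of integration in \eqref{eq:P} has volume $(t-s-(k-1)\ell)_+^k/k!$. Therefore
\[
P(s,t)\le\frac{\amax}{\amin}\zeta^{1-K}f(t-s+\ell),\qquad f(x)=1+\sum_{k\ge1}\frac{b^k(x-k\ell)_+^k}{k!}.
\]
It remains to check that $f(x)\le e^{\Gamma(b)x}$. If $\ell=0$, this is an equality. Otherwise, $f=1$ on $[0,\ell]$ and $f'(x)=bf(x-\ell)$ for $x>\ell$. The function $e^{\Gamma(b)x}$ solves the same delay equation and is at least $1$ on $[0,\ell]$. The inequality follows by induction over intervals of length $\ell$.
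\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rare}]
Under Assumption~\ref{assm:rare}, we have $\mu\to\infty$, and $\mu\log(1+\beta_1x)\to R\delta x$ uniformly on $[0,1]$. Thus $\varepsilon_\ell\to0$ and $\gamma\to\Gamma(R\delta)$. The upper bound in \eqref{eq:sandwich} follows from \eqref{eq:Uc} and $D_\ell\le1$.

For the lower bound, fix $\theta'\in(0,\theta)$, so that $\theta'\Gamma(R\delta)<\delta$. The function $\Gamma$ is continuous and $\Gamma(b)\le b$. We can therefore choose $b'>R\delta$, an integer $K$, $b''>R\delta/K$, and $\lambda>0$ such that
\[
\theta'\Gamma(b')+\Gamma(b'')\le\delta-3\lambda .
\]
Consider the schedule of period $\Pi$ that uses $\cE_1$ for a time $\theta'\Pi$ and $\cE_K$ for the rest of each period. By Lemma~\ref{lem:tiers} and the submultiplicativity of $P$, the value of $P$ over one period is at most $C_1'C_1''e^{(\delta-3\lambda)\Pi}$. Here $C_1'$ and $C_1''$ are the constants for the two schedules. Fix $\Pi$ so that $C_1'C_1''\le e^{\lambda\Pi}$. Any interval consists of full periods and at most two partial ones, so $P(s,t)\le C_0e^{(\delta-2\lambda)(t-s)}$ for some $C_0$.

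The constants $C_0$ and $\lambda$ are the same for all but finitely many models of the sequence. Furthermore, $b_2=(\pi/\chi)(\amax/\av)\beta_1\mu$ is bounded. A single value of $L$ therefore satisfies the condition of Lemma~\ref{lem:isolation} for all these models, and the isolation policy contains the epidemic. Since $\amax\to0$, the factor \eqref{eq:loss} tends to $1$. We obtain
\[
\liminf D_\ell\ge\theta'+(1-\theta')d_K\ge\theta'+(1-\theta')\frac{1+G}{2}.
\]
Letting $\theta'\to\theta$ completes the proof of \eqref{eq:sandwich}. Statement~1 is the case $G=0$.

For statement~2, note that $\theta=1$ if and only if $R\le e^{\delta\ell}$. In that case \eqref{eq:sandwich} gives $D_\ell\to1$. If $\theta<1$, then \eqref{eq:Ud} gives $\limsup D_\ell\le1-\av(1-\theta)/(2\amax)<1$.

For statement~3, we have $\ell=0$ and $\theta=1/R$, so the upper bound is contained in \eqref{eq:sandwich}. Take the constant schedule $\cE_K$ with $K=\lfloor R\rfloor+1$, and choose $b\in(R\delta/K,\delta)$. Lemmas~\ref{lem:tiers} and~\ref{lem:isolation} give $\liminf D_0\ge d_K$ as above. The claim follows from \eqref{eq:dK}, because $K>R$ and $1/K\ge1/R-1/R^2$.
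\end{proof}

\begin{remark}
The acceptance rate $\pi$ does not appear in Theorem~\ref{thm:rare}. In this limit, isolation of hosts takes the place of one of the two adaptive measures of~\cite{OPM} at a vanishing cost. Moreover, for $\chi=\pi=1$ and no intervention, the mean-field extinction condition is $\beta m(\av+\sqrt{\langle a^2\rangle})<\delta$~\cite{Perra}. Statement~2 with $\ell=0$ shows that cancelling a vanishing fraction of the contacts removes the second moment from this condition, and that no further improvement is possible at a vanishing cost.
\end{remark}

\subsection{Frequent gatherings}

When gatherings are frequent compared with recoveries, policies that know only the past asymptotically attain the bound \eqref{eq:Ub}, which holds for all policies.

\begin{theorem}\label{thm:frequent}
Fix $m$, $\beta$, $\chi$, $\pi$, and the activity rates. Then
\[
\lim_{\delta\to0}\frac{D_0}{\delta}=\lim_{\delta\to0}\frac{D_\infty}{\delta}=\frac1{\av h}.
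\]
\end{theorem}

\begin{proof}
By \eqref{eq:Ub}, it suffices to bound $D_0$ from below. Let $y$ attain the minimum in \eqref{eq:h}. Put $h_1=\log(1+\beta_1\beta_2m/y)$ and $h_2=\log(1+y)$, so that $h=h_1+mh_2$. Fix $\eta\in(0,1)$, and let $\lambda=\eta\delta$ and $L_k=h_k/(\delta-\lambda)$ for $k=1,2$.

Place $\lfloor nh_1/h\rfloor$ nodes in class~1 and the others in class~2. A node of class $k$ is \emph{ready} if it has had no kept contact during the last $L_k$ units of time. A gathering is \emph{eligible} if its host is a ready node of class~1 and all its guests are ready nodes of class~2. Cut time into slots of length $\tau=h/((1-\eta)^2\delta n)$. In each slot, the policy keeps all contacts of the first eligible gathering and cancels everything else. This policy has notice $0$.

At any time, the number of nodes of class~1 that are not ready is at most $L_1/\tau+2=(1-\eta)nh_1/h+2$. For class~2, it is at most $m(L_2/\tau+2)=(1-\eta)nmh_2/h+2m$. For large $n$, eligible gatherings therefore always occur at a rate of at least $cn$, where
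\[
c=\tfrac12\amin\eta^{m+1}(h_1/h)(mh_2/h)^m
\]
does not depend on $\delta$. Each slot contains a kept gathering with probability at least $1-e^{-ch/\delta}$. The limiting retention is thus at least
\begin{equation}\label{eq:freq}
(1-e^{-ch/\delta})(1-\eta)^2\frac{\delta}{\av h}.
\end{equation}

To prove containment, fix the gatherings and a time $t$. Let $z_i(s)$ be $e^{\lambda(t-s)}$ times the expected number of infection paths that start from node $i$ at time $s$ and last until time $t$. We follow $z$ backward in time from $z_i(t)=1$. Between kept gatherings, it decays at rate $\delta-\lambda$. At a kept gathering, the value of the host $j$ increases by $\beta_1\sum_{i\in S}z_i$ and, simultaneously, the value of each guest increases by $\beta_2z_j$.

Choose $c_1,c_2\ge1$ such that $\beta_2c_1=yc_2$. Suppose that the members of class $k$ have values at most $c_k$ before an update. After the update, their values are at most
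\[
c_1+\beta_1mc_2=c_1e^{h_1}\qquad\text{and}\qquad c_2+\beta_2c_1=c_2e^{h_2},
\]
respectively. Updates of a node of class $k$ are at least $L_k$ apart, and $e^{-(\delta-\lambda)L_k}=e^{-h_k}$. Its value is therefore again at most $c_k$ before its next update. By induction, $z_i(s)\le\max_kc_ke^{h_k}$ for all $i$ and $s$, which gives \eqref{eq:contain}. Hence $D_0$ is at least \eqref{eq:freq}. Letting $\delta\to0$ and then $\eta\to0$ completes the proof.
\end{proof}

\section{Numerical examples}\label{sec:numerical}

We evaluate the limiting capacities for equal activity rates and $\chi=\pi=1$. The numbers below are values of our formulas and do not come from simulations.

Table~\ref{tab} concerns rare gatherings, for which $R_0=2R$. At $R_0=10$, memoryless policies can keep $10\%$ of the contacts. Remembering past gatherings raises this to $60\%$, and a notice of one mean infectious period raises it to $88\%$.

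\begin{table}[ht]
\centering
\begin{tabular}{c|cccc|c}
$R_0$ & memoryless & $\delta\ell=0$ & $\delta\ell=1/2$ & $\delta\ell=1$ & least $\delta\ell$ with capacity $1$\\
\hline
4 & 0.25 & 0.75 & 0.94 & 1 & 0.69\\
10 & 0.10 & 0.60 & 0.76 & 0.88 & 1.61\\
20 & 0.05 & 0.55 & 0.69 & 0.79 & 2.30
\end{tabular}
\caption{Limiting capacities under Assumption~\ref{assm:rare}, from Corollary~\ref{cor:all} and Theorem~\ref{thm:rare}.}
\label{tab}
\end{table}

For frequent gatherings, the ratio $D_0/\Dmem$ tends to $2\beta m/h$. The minimum in \eqref{eq:h} is attained at the positive root of $y^2+\beta^2(m-1)y=\beta^2$. For $\beta=0.8$ and $m=2$, $10$, and $50$, which are values used in~\cite{OPM}, the ratio is approximately $1.5$, $3.1$, and $9.6$, respectively.

\section{Conclusion}

We have bounded the fraction of contacts that any policy can keep while containing an unobserved epidemic in the continuous-time activity-driven A-SIS model. For rare, large gatherings with a small transmission probability, we have found the exact limiting capacity at every notice when the activity rates are equal. For heterogeneous rates in the same limit, we have found the exact notice at which the cost of containment vanishes. For frequent gatherings, we have found the capacity to leading order. These results show that using the history of the network can improve on every memoryless policy by an unbounded factor.

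Our policies optimize the retention only. The constant $C$ in \eqref{eq:contain} is independent of the size of the network, but it can be large when the retention is close to the capacity. We have not determined the best trade-off between these two quantities, the exact capacity between the two limits, or the capacity of the discrete-time model of~\cite{OPM}.

\appendix
\section{Proof of Lemma~\ref{lem:indep}}\label{app}

For statement~1, let $\cF_k(t)=\{i:k\in\cB_i(t)\}$. This set grows only when a gathering meets it. Such gatherings occur at rate at most $\nu|\cF_k|$, and each adds at most $m$ nodes. Gronwall's inequality gives $E[|\cF_k(t)|^2]\le e^{\nu m(m+2)t}$. Hence
\[
\sum_{i,j}\omega_{ij}(t)\le\sum_kE[|\cF_k(t)|^2]\le ne^{\nu m(m+2)T}.
\]
The sets $\cB_i(t)$ depend only on gatherings before time $t$, and a given pair meets at rate at most $\nu m/(n-1)$. By the Mecke formula, the expected number of gatherings in $[0,T]$ that are not clean is $O(1)$.

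For statement~2, condition on $\cG$. If a gathering lies on an infection path to node $i$ before time $t$, then all its members belong to $\cB_i(t)$. Thus $x_i(t-)$ is a function of the initial states and recovery marks of the nodes in $\cB_i(t)$, and of the arrows of earlier gatherings all of whose members lie in $\cB_i(t)$. For disjoint sets $\cB_i(t)$, these are disjoint families of independent variables.

For statement~3, note that the gatherings, marked with their sets $S'$ and their arrows, form a Poisson process. Explore backward from time $t$, starting with the set $\{i\}$. Reveal each gathering that meets the current set, and add its members to the set. At time $0$, the set equals $\cB_i(t)$. Reveal also the initial states and recovery marks of its nodes. This determines $x_i(t)$ almost surely.

Given what has been revealed, the gatherings disjoint from $\cB_i(t)$, together with the initial states and recovery marks outside $\cB_i(t)$, still have their original law. If $x_j(t)=1$ and $\cB_j(t)\cap\cB_i(t)=\emptyset$, then these variables alone contain an infection path from an initially infected node to node $j$ at time $t$. The conditional probability of this event is at most $p_j(t)$, since restoring the other nodes and gatherings can only add paths. Therefore
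\[
\Pr\bigl(x_i(t)=x_j(t)=1,\ \cB_i(t)\cap\cB_j(t)=\emptyset\bigr)\le p_i(t)p_j(t),
\]
and statement~3 follows. \qed

\end{document}
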